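\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\fr}{\mathfrak}

\title{Nonlinear Optimal Guidance for Fixed-Time Impact:\\ No Closed Form, but an Exact Two-State Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the minimum-effort guidance law for reaching a stationary target at a fixed time can be written down exactly. The engagement is planar, with constant speed, unbounded acceleration, and free impact angle. We prove that on no open set of states is the optimal command given by a finite formula in algebraic, holonomic, and Jacobi elliptic functions, even with variable modulus. Nor can it be obtained by solving one scalar equation written with these functions, or several such equations one after another. Both statements remain true if, outside those equations, one may also use quadratures, linear differential systems, first-order algebraic differential equations, and arbitrary analytic functions of one variable. In particular, no finite feedforward network with piecewise analytic activations is exact. In contrast, the optimal costate satisfies an explicit rational differential system with two unknowns. The system is nonsingular whenever the look angle is neither zero nor $\pi$ and the time-to-go exceeds the straight-line flight time. Integrating it yields the exact optimal command along any flight path in that region, without root finding or training.
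\end{abstract}

\section{Introduction}

A guidance law has to be evaluated in flight, so an explicit expression for the command has always been the preferred outcome of a guidance design. Linearized engagement models supply such expressions. Proportional navigation is the standard example, and the law of Jeon, Lee, and Tahk \cite{Jeon} plays a similar role when the impact time is prescribed. These laws cease to be optimal far from the collision course, which is where an interceptor must fly in order to delay its arrival substantially.

The search for a comparable solution with exact kinematics, known as Nonlinear Optimal Guidance (NOG), has lasted four decades. For free final time, Guelman and Shinar \cite{Guelman} arrived at three simultaneous nonlinear equations. Chen and Shima \cite{ChenShima} later reduced the free-time problem with a stationary target to one scalar equation. A reduction of this kind is usually called a semi-analytic solution. For fixed final time, Merkulov, Weiss, and Shima \cite{Merkulov} obtained a semi-analytic solution after approximating the kinematics to second order.

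No such reduction has been found for the exact Fixed-Time NOG (FTNOG). Wang, Chen, Wang, and Li \cite{Wang} named an analytical formula as the ideal outcome, judged it to be out of reach, and trained a neural network on a two-parameter family of extremals. Subsequent work with impact-angle constraints also relies on networks \cite{Wu} or on trajectory shaping \cite{Shaping}. Nonlinearity alone does not settle the matter, since the extremals are Euler elasticae and have explicit expressions in elliptic functions; see, e.g., \cite{Sachkov}. The open point is whether the extremal belonging to a given state can be identified by a formula, or at least by one equation.

The present paper answers this question. Theorem~\ref{TH:main} shows that the FTNOG has neither a closed-form nor a semi-analytic solution, in a broad sense made precise in Section~\ref{SE:problem}. Thus, fixing the impact time makes the second unknown unavoidable. Theorem~\ref{TH:law} shows what is possible instead: the exact command is the output of a rational dynamic law with two internal states. By Theorem~\ref{TH:main}, these two coupled states cannot be replaced by one, or by a cascade of first-order algebraic equations.

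Impossibility results of this type go back to Liouville's treatment of Kepler's equation; see \cite{Rosenlicht,Khovanskii}. Those results concern elementary functions and quadratures. They are not enough here, because Kepler's equation is itself a semi-analytic solution. Ostrowski \cite{Ostrowski} exhibited a function that is not a superposition of algebraic functions and analytic functions of one variable, by showing that it satisfies no algebraic differential equation. The optimal cost does satisfy one, namely the Hamilton--Jacobi equation. Our proof borrows two other ideas. The first is to show that a transcendence degree cannot drop by exactly one, as in the irreducibility proofs for the first Painlev\'e equation \cite{Nishioka,Umemura} and in \cite{Freitag}. The second is Ax's method of horizontal differential forms \cite{Ax}, in the version for connections due to Bl\'azquez-Sanz, Casale, Freitag, and Nagloo \cite{BCFN}. We apply it to the inhomogeneous Picard--Fuchs system for incomplete elliptic integrals, familiar from Manin's work \cite{Manin}. To our knowledge, no impossibility theorem of this kind has been proved for the FTNOG.

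Section~\ref{SE:problem} formulates the problem and states the main theorem. Section~\ref{SE:properties} derives the differential system obeyed by the optimal costate. Section~\ref{SE:no} establishes the main theorem, Section~\ref{SE:law} presents the two-state law with an example, and Section~\ref{SE:conclusions} concludes.

\section{Problem Formulation}\label{SE:problem}

\subsection{Optimal Control Problem}

Place the target at the origin and normalize the speed to one. The interceptor obeys
\begin{align}
\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=u,\qquad u\in\mathbb R.
\label{EQ:system}
\end{align}
\begin{problem}
Given an initial state and $t_f>0$, steer Eq.~(\ref{EQ:system}) to the origin at time $t_f$, with free final heading, so as to minimize $\frac12\int_0^{t_f}u^2\,dt$.
\end{problem}
Let $v=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$, and write the vector from the interceptor to the target as $\xi v+\eta n$. Then $(\xi,\eta)=(r\cos\sigma,r\sin\sigma)$, where $r$ is the range and $\sigma$ is the look angle. Denote the time-to-go by $\tau$. By reflection symmetry, it is enough to consider the convex set
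$$\Pc=\{(\xi,\eta,\tau)\mid \eta>0,\ r<\tau\},$$
since every nonempty open set of feasible states meets $\Pc$ or its mirror image. We write $C(\xi,\eta,\tau)$ for the optimal command and $V(\xi,\eta,\tau)$ for the optimal cost.

\subsection{Closed-Form and Semi-Analytic Solutions}

All functions below are analytic, possibly complex-valued, and considered locally. Their domain may be shrunk at any step.

\begin{definition}
A \emph{formula} is a finite composition of the following functions.
\begin{itemize}
\item[(F1)] Complex constants, arithmetic operations, and simple roots of polynomials.
\item[(F2)] Holonomic functions of any number of variables: the entries of a fundamental matrix of an integrable linear system $dY=BY$ with rational coefficients, away from the poles of $B$.
\item[(F3)] The Jacobi functions $\operatorname{sn}$, $\operatorname{cn}$, $\operatorname{dn}$, and $\mathcal E(z,k)=\int_0^z\operatorname{dn}^2$, with both the argument $z$ and the modulus $k\ne0,\pm1$ variable.
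\end{itemize}
\end{definition}
Formulas include the elementary, Bessel, and hypergeometric functions, and the elliptic integrals of all three kinds. A partial derivative of a formula is again a formula.

\begin{definition}
Start with the field $K=\C(\xi,\eta,\tau)$. Enlarge it finitely many times, in any order, by adjoining one of the following together with all its partial derivatives.
\begin{itemize}
\item[(O1)] A solution $\chi$ of one scalar equation $\Phi(\chi,g_1,\dots,g_m)=0$, where $\Phi$ is a formula, $g_j\in K$, and $\Phi_\chi(\chi,g_1,\dots,g_m)\not\equiv0$.
\item[(O2)] A function $f(g)$, where $g\in K$ and $f$ is any analytic function of one variable.
\item[(O3)] The entries of an invertible matrix $Y$ such that $(\partial Y)Y^{-1}$ has entries in $K$ for $\partial=\partial_\xi,\partial_\eta,\partial_\tau$.
\item[(O4)] A function $\chi$ whose first partial derivatives are algebraic over $K(\chi)$.
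\end{itemize}
A function is \emph{constructible} if it belongs to a field obtained in this way.
\end{definition}
Operation (O1) is the semi-analytic step. It includes the evaluation of a formula, and a multiple root is handled by differentiating $\Phi$. Operation (O2) represents a one-dimensional look-up table of unlimited precision. Operation (O3) includes quadratures, and (O4) represents a first-order nonlinear algebraic filter.

\begin{theorem}\label{TH:main}
Neither $C$ nor $V$ agrees with a constructible function on any nonempty open subset of $\Pc$.
\end{theorem}
Because the statement holds on every open set, dividing the state space into cases does not help. It also covers the networks used in \cite{Wang}.

\begin{corollary}\label{CO:net}
Consider a finite feedforward network with inputs $(r,\sigma,\tau)$, whose activations are functions of one variable that are analytic outside a finite set. Its output does not agree with $C$ on any nonempty open subset of $\Pc$.
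\end{corollary}

\section{Characterizations of the Optimal Solutions}\label{SE:properties}

This section shows that the optimal costate is analytic and derives the differential system that it satisfies. The lemmas are proved in Appendix~\ref{AP:A}.

\subsection{Optimality Conditions}

By Pontryagin's Maximum Principle, an optimal control has the form $u=p_xy-p_yx$ with a constant vector $p=(p_x,p_y)$ \cite{Wang}. We call $(a,b)=(p\cdot v,p\cdot n)$ the costate. The extremals are the solutions of
\begin{align}
\dot\xi=-1+u\eta,\quad \dot\eta=-u\xi,\quad \dot\tau=-1,\quad \dot a=ub,\quad \dot b=-ua,\qquad u=b\xi-a\eta,
\label{EQ:extremal}
\end{align}
that end at $\xi=\eta=\tau=0$. Set
$$\alpha=\sqrt{a^2+b^2},\qquad H=a+u^2/2,\qquad w=a\xi+b\eta.$$
Along an extremal, $\alpha$ and $H$ are constant, $\dot u=-b$, and $\dot w=-a$. Hence its cost is $H\tau-w$.

\begin{lemma}\label{LE:analytic}
An extremal starting in $\Pc$ is optimal if and only if $\eta>0$ until impact. The optimal trajectory is unique, and its initial costate $(a,b)$ is an analytic function on $\Pc$.
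\end{lemma}
The necessity is Lemma 1 of \cite{Wang}, and the sufficiency is asserted in its Lemma 5. We include a proof because the analyticity is needed below. From now on, $(a,b)$ also denotes this function on $\Pc$. Since $\dot u=-b$, it can be recovered from the command:
\begin{align}
b=(1-C\eta)C_\xi+C\xi\,C_\eta+C_\tau,\qquad a=(b\xi-C)/\eta.
\label{EQ:recover}
\end{align}

\subsection{Differential System for the Costate}

On the space with coordinates $(\xi,\eta,\tau,a,b)$, define the polynomial 1-forms
\begin{align}
\omega_{\rm I}&=2H\,d\tau+\tau\,dH-2\,dw+\xi\,da+\eta\,db,\nonumber\\
\omega_{\rm II}&=2\alpha^2d\tau+\tau(a\,da+b\,db)+w\,dH-2H\,dw+u\,db-2b\,du.
\label{EQ:forms}
\end{align}
With $e=\tau-\xi$ and $q=ur^2-3\eta$, the coefficients of $(da,db)$ in these forms make up the matrix
\begin{align}
M=\begin{pmatrix}e-\tau u\eta&\tau u\xi-\eta\\ ae-bq&be+aq\end{pmatrix}.
\label{EQ:M}
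\end{align}
\begin{lemma}\label{LE:forms}
Both forms vanish on the graph of the optimal costate over $\Pc$. At every point of this graph, $\alpha^2>H^2$ and $\det M\ne0$.
\end{lemma}
In particular, $\omega_{\rm I}=0$ says that $dV=a\,d\xi+b\,d\eta-H\,d\tau$.

\subsection{Normalized System}

Introduce the scale-free quantities
$$(\cos\vartheta,\sin\vartheta)=\frac{(a,b)}{\alpha},\quad U=\frac{u}{\sqrt\alpha},\quad h=\frac H\alpha=\cos\vartheta+\frac{U^2}2,\quad T=\tau\sqrt\alpha,\quad J=\frac{H\tau-w}{\sqrt\alpha}.$$
They are tied to the state by
\begin{align}
h-\frac JT=\frac{\xi\cos\vartheta+\eta\sin\vartheta}{\tau}=:y_1,\qquad
\frac UT=\frac{\xi\sin\vartheta-\eta\cos\vartheta}{\tau}=:y_2.
\label{EQ:tie}
\end{align}
Let $\mathcal S$ be the complex algebraic surface with coordinates $(U,\cos\vartheta,\sin\vartheta)$ and $h\ne\pm1$, and let $\mathcal S_h$ denote a level curve of $h$. Set $Z=(T,J)^{\top}$ and
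$$A=\frac12\begin{pmatrix}0&\frac1{1-h^2}\\1&0\end{pmatrix},\qquad
\varphi_1=\frac{2\sin\vartheta\,dU-U(h+\cos\vartheta)\,d\vartheta}{2(1-h^2)},\qquad \varphi_2=\frac{U\,d\vartheta}2,$$
\begin{align}
\omega=(\omega_1,\omega_2)^{\top}=dZ-AZ\,dh-\varphi .
\label{EQ:omega}
\end{align}

\begin{lemma}\label{LE:normal}
The following statements hold.
\begin{itemize}
\item[(a)] $2\sqrt\alpha\,\omega_2=\omega_{\rm I}$ and $2\alpha^{3/2}(1-h^2)\,\omega_1=\omega_{\rm II}-H\omega_{\rm I}$.
\item[(b)] The forms $dh$ and $\varphi_1$ are independent at every point of $\mathcal S$, and $d\varphi=A\,dh\wedge\varphi$.
\item[(c)] The curve $\mathcal S_h$ has genus one, $\varphi_1$ is holomorphic on its completion, and the periods of $\varphi$ on $\mathcal S_h$ span $\C^2$.
\item[(d)] The monodromy group of $d\Pi/dh=A\Pi$ is conjugate to a subgroup of finite index in $SL_2(\mathbb Z)$.
\item[(e)] The following functions of $(z,k)$ satisfy $\omega=0$, with $h=2k^2-1$:
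\begin{gather}
U=2k\operatorname{cn}z,\qquad \cos\vartheta=2k^2\operatorname{sn}^2z-1,\qquad \sin\vartheta=-2k\operatorname{sn}z\operatorname{dn}z,\nonumber\\
T=z,\qquad J=2\mathcal E(z,k)-2(1-k^2)z.
\label{EQ:Jacobi}
\end{gather}
\end{itemize}
\end{lemma}

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals. The optimal extremals are given by Eq.~(\ref{EQ:Jacobi}) with $T$ and $J$ measured from $z=-\mathbf K$ instead of $z=0$. Then Eq.~(\ref{EQ:tie}) becomes a pair of equations for $(z,k)$, and $C=UT/\tau$. Thus two simultaneous equations do suffice, and Theorem~\ref{TH:main} is sharp in this respect.

\section{Nonexistence of Closed-Form and Semi-Analytic Solutions}\label{SE:no}

We shall show that $a$ and $b$ stay algebraically independent over the field of constructed functions after each operation. The lemmas are proved in Appendix~\ref{AP:B}.

\subsection{The Lie Algebra of the Costate}

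Let $\M$ be the field of meromorphic functions on a small connected complex domain to which $(a,b)$ extends. All subfields of $\M$ in the statements below contain $\C(\xi,\eta,\tau)$. A subfield is \emph{differential} if it is closed under the three partial derivatives. We say that the costate is \emph{generic} over a subfield if $a$ and $b$ are algebraically independent over it.

For a subfield $E$, let $\Omega_E$ be the $\M$-vector space of K\"ahler differentials of $\M$ over $E$. Here $d$ is the universal derivation that kills $E$, and functions are algebraically independent over $E$ exactly when their differentials are linearly independent in $\Omega_E$. A form such as $\omega$, which vanishes in the ordinary sense, need not vanish in $\Omega_E$. Indeed, by Lemmas~\ref{LE:forms} and \ref{LE:normal}(a),
\begin{align}
\M\,\omega_1+\M\,\omega_2=\M\,da+\M\,db\quad\text{in }\Omega_E.
\label{EQ:span}
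\end{align}
If $K$ is differential, each partial derivative $\partial$ acts on $\Omega_K$ by $\partial(f\,dg)=\partial f\,dg+f\,d(\partial g)$. A form killed by all three is \emph{horizontal}. A square matrix $\Lambda$ of horizontal forms with $d\Lambda=-\Lambda\wedge\Lambda$ will be called a \emph{Maurer--Cartan matrix}. The next lemma collects standard facts; cf. \cite{Ax,BCFN}.

\begin{lemma}\label{LE:MC}
Let $K$ be differential.
\begin{itemize}
\item[(a)] Let $B$ be a matrix of regular 1-forms on a smooth affine complex variety, with $dB=B\wedge B$. Let $g$ be an analytic map into that variety, and let the invertible matrix $Y$ satisfy $dY=B(g)Y$ in the ordinary sense. Then $Y^{-1}(dY-B(g)Y)$ is a Maurer--Cartan matrix in $\Omega_K$. So is $Y^{-1}dY$ for any $Y$ as in (O3).
\item[(b)] For a Maurer--Cartan matrix $\Lambda$, the smallest space $\fr g$ of complex matrices with $\Lambda\in\fr g\otimes\Omega_K$ is a Lie algebra. If $\Lambda=\sum e_j\beta_j$ in a basis $(e_j)$ of $\fr g$, the forms $\beta_j$ are linearly independent over $\M$.
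\end{itemize}
\end{lemma}

Fix a local solution $\Pi$ of $d\Pi/dh=A\Pi$ with $\det\Pi=1$, and evaluate it at the optimal $h$. Apply Lemma~\ref{LE:MC}(a) to
$$\hat Y=\begin{pmatrix}\Pi&Z\\0&1\end{pmatrix},\qquad \hat B=\begin{pmatrix}A\,dh&\varphi\\0&0\end{pmatrix}.$$
This gives the Maurer--Cartan matrix
\begin{align}
\Theta=\begin{pmatrix}\Theta^0&\Pi^{-1}\omega\\0&0\end{pmatrix},\qquad \Theta^0=\Pi^{-1}(d\Pi-A\Pi\,dh).
\label{EQ:Theta}
\end{align}
It takes values in the Lie algebra $\fr a=\fr{sl}_2\ltimes\C^2$, whose elements have a linear part and a translation part. The only ideals of $\fr a$ are $0$, $\C^2$, and $\fr a$. The absence of a one-dimensional ideal is what will rule out a single scalar equation.

\begin{lemma}\label{LE:monodromy}
Let $E$ be any subfield, and let $\fr s\subset\fr a$ be a Lie subalgebra with $\Theta\in\fr s\otimes\Omega_E$. If $h$ is transcendental over $E$, then $\fr s$ projects onto $\fr{sl}_2$. If the costate is not algebraic over $E(h)$, then $\fr s\supset\C^2$.
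\end{lemma}

\subsection{Effect of the Admissible Operations}

\begin{lemma}\label{LE:dichotomy}
Over any differential field, the costate is either algebraic or generic. It is generic over $\C(\xi,\eta,\tau)$.
\end{lemma}

\begin{lemma}\label{LE:one}
Let the costate be generic over a differential field $K$, and let $\chi\in\M$ be arbitrary. Let $L$ be generated over $K(\chi)$ by finitely many formulas evaluated at $\chi$ and at elements of $K$, and by finitely many matrices as in (O3). Then the costate is not algebraic over $L$.
\end{lemma}
Notice that $\chi$ is not required to solve any equation. The costate is therefore not a formula in the state and one auxiliary parameter, however that parameter is computed.

\begin{lemma}\label{LE:table}
Let the costate be generic over a differential field $K$. Then it is not algebraic over any field obtained from $K$ by one operation (O2).
\end{lemma}

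\noindent Proof of Theorem~\ref{TH:main}. The costate is generic over the initial field by Lemma~\ref{LE:dichotomy}. Suppose it is generic over $K$, and let $K'$ result from one operation. By the same lemma, it is enough to check that the costate is not algebraic over $K'$.

For (O1), implicit differentiation expresses every derivative of $\chi$ as a formula in $\chi$ and elements of $K$. An algebraic relation involves only finitely many derivatives, so Lemma~\ref{LE:one} applies. That lemma also covers (O3), and Lemma~\ref{LE:table} covers (O2). For (O4), the field $K'$ is algebraic over $K(\chi)$, so its transcendence degree over $K$ is at most one.

Thus the costate stays generic throughout the construction. But a differential field containing $C$ contains the costate by Eq.~(\ref{EQ:recover}), and one containing $V$ contains $(V_\xi,V_\eta)=(a,b)$. $\square$

\medskip
\noindent Proof of Corollary~\ref{CO:net}. The inputs are constructible. Proceeding neuron by neuron, shrink the open set so that the argument of each activation is either constant or avoids the exceptional points. The output is then built from arithmetic and (O2). $\square$

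\section{Real-Time Solution by a Two-State Law}\label{SE:law}

Consider any absolutely continuous history $(\xi(t),\eta(t),\tau(t))$ in $\Pc$. It need not satisfy Eq.~(\ref{EQ:system}), so disturbances and changes of the assigned impact time are allowed. With $M$ from Eq.~(\ref{EQ:M}), define the dynamic law
\begin{align}
\begin{pmatrix}\dot a\\ \dot b\end{pmatrix}
=M^{-1}\begin{pmatrix}2m_1-\tau u\,m_2-2H\dot\tau\\ 2Hm_1+(2b-wu)m_2-2\alpha^2\dot\tau\end{pmatrix},\qquad u=b\xi-a\eta,
\label{EQ:law}
\end{align}
where $m_1=a\dot\xi+b\dot\eta$ and $m_2=b\dot\xi-a\dot\eta$. Its right-hand side uses only the four arithmetic operations.

\begin{theorem}\label{TH:law}
Along any such history, the solution of Eq.~(\ref{EQ:law}) that starts at the optimal costate exists throughout, is unique, and satisfies $u(t)=C(\xi(t),\eta(t),\tau(t))$. For every $k\in(0,1)$, the state
\begin{align}
(\xi,\eta,\tau)=\big(2\mathbf E(k)-\mathbf K(k),\,2k,\,\mathbf K(k)\big)
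\label{EQ:reference}
\end{align}
belongs to $\Pc$, and its optimal costate is $(a,b)=(-1,0)$.
\end{theorem}
The proof is given in Appendix~\ref{AP:A}. Because $\Pc$ is convex, the same equations also initialize the law.

\medskip
\noindent\textbf{Procedure 1: Exact Generation of the Optimal Command}
\begin{itemize}
\item[1.] Store one reference state from Eq.~(\ref{EQ:reference}), and set $(a,b)=(-1,0)$.
\item[2.] Integrate Eq.~(\ref{EQ:law}) along the straight segment from the reference state to the launch state.
\item[3.] In flight, integrate Eq.~(\ref{EQ:law}) along the measured state, and command $u=b\xi-a\eta$.
\end{itemize}

\paragraph{Example.} As a check, take Eq.~(\ref{EQ:reference}) itself as the history, with $k$ as the parameter. The costate is constant, $u=2k$, $H=2k^2-1$, and $w=\mathbf K-2\mathbf E$. The two rows of Eq.~(\ref{EQ:law}) become
$$(1-k^2)\dot{\mathbf K}-\dot{\mathbf E}=k\mathbf K,\qquad (1-k^2)\dot{\mathbf K}+(2k^2-1)\dot{\mathbf E}=k(2\mathbf E-\mathbf K).$$
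These are equivalent to Legendre's formulas $k\dot{\mathbf E}=\mathbf E-\mathbf K$ and $k(1-k^2)\dot{\mathbf K}=\mathbf E-(1-k^2)\mathbf K$.

\section{Conclusions}\label{SE:conclusions}

The planar, constant-speed FTNOG was shown to have no closed-form or semi-analytic solution on any open set of states (cf. Theorem~\ref{TH:main}). The obstruction is that two incomplete elliptic integrals must be matched at once, and the two conditions cannot be separated. Two coupled unknowns are sufficient, either in a pair of simultaneous equations or as the states of a rational dynamic law (cf. Theorem~\ref{TH:law}).

The scope of these results should be kept in mind. Theorem~\ref{TH:main} concerns exact representation and places no limit on the accuracy of approximations. Inside an equation (O1), the unknown may enter only through a formula, so nested root finding and arbitrary functions of the unknown are not covered. Theorem~\ref{TH:law} assumes exact integration, and its sensitivity to numerical and measurement errors has not been studied here.

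\appendix
\section{Proofs for Sections \ref{SE:properties} and \ref{SE:law}}\label{AP:A}

Proof of Lemma~\ref{LE:analytic}. An optimal trajectory exists by the direct method, since $r<\tau$. It is not straight, since $\eta>0$ initially. Hence the constraint on $\int v\,dt$ is regular, and the trajectory is an extremal, analytic in $t$. If $\eta$ vanished before impact, reflecting the rest of the path in the tangent line would give another optimal trajectory. By analyticity the two would coincide, and the path would be straight. This proves necessity.

Conversely, take an extremal with $\eta>0$ until impact. It satisfies
$$-\ddot v+(a-u^2)v=p,\qquad \dot v(t_f)=0.$$
Consider the form $Q_t(f)=\int_t^{t_f}[\dot f^2+(a-u^2)f^2]$ on the $H^1$ functions with $f(t)=0$ and $\int_t^{t_f}f=0$. This is the out-of-plane second variation of rod theory; cf. \cite{Maddocks}. Its least eigenvalue is continuous in $t$ and positive for $t$ near $t_f$. If it vanished at some $t\in[0,t_f)$, an eigenfunction would satisfy $-\ddot f+(a-u^2)f=\text{const}$ and $\dot f(t_f)=0$. The functions with these two properties form a two-dimensional space, spanned by the components of $v$. So $f=c\cdot v$ with a vector $c\neq0$ orthogonal to both $v(t)$ and $\int_t^{t_f}v$. This contradicts $\eta(t)>0$. Thus $Q_0$ is positive definite.

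Apply $Q_0$ to vector functions componentwise. For any competing velocity $\tilde v$ with control $\tilde u$, integration by parts gives
$$\int_0^{t_f}(\tilde u^2-u^2)\,dt=Q_0(\tilde v)-Q_0(v)=Q_0(\tilde v-v).$$
Hence the extremal is the unique optimal trajectory.

Finally, consider the shooting map $(p,u(0))\mapsto(\int v\,dt,\,u(t_f))$ for the equation $\ddot\theta=-p\cdot n$. A variation in the kernel of its differential gives a function $\psi$ and a vector $p_1$ with
$$\ddot\psi=a\psi-p_1\cdot n,\qquad \psi(0)=\dot\psi(t_f)=0,\qquad \textstyle\int\psi n\,dt=0.$$
Then $Q_0(\psi n)=\int(\dot\psi^2+a\psi^2)=0$, so $\psi=0$ and $p_1=0$. The implicit function theorem now provides an analytic family of extremals for nearby states. Their forms $Q_0$ remain positive definite, so they are optimal. $\square$

\medskip\noindent
Proof of Lemma~\ref{LE:forms}. Let $\mathcal X$ be the vector field in Eq.~(\ref{EQ:extremal}). We have
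$$\omega_{\rm I}(\mathcal X)=-2H+2a+u^2=0,\qquad \omega_{\rm II}(\mathcal X)=-2\alpha^2+2Ha-au^2+2b^2=0,$$
and
$$d\omega_{\rm I}=dH\wedge d\tau+d\xi\wedge da+d\eta\wedge db,\qquad
\tfrac13d\omega_{\rm II}=(a\,da+b\,db)\wedge d\tau+dw\wedge dH+du\wedge db.$$
Contracting these with $\mathcal X$ gives $dH-da-u\,du=0$ and $a(da+u\,du-dH)=0$. So both forms are invariant under the flow. They vanish on the terminal surface $\xi=\eta=\tau=0$, hence on the family of all extremals, and hence on the graph.

At impact $u=0$, so $\alpha^2-H^2=b(t_f)^2$. This is positive, because otherwise the path would be straight. In the coordinates $(a,b,u,\tau,w)$, the coefficients of $(d\tau,dw)$ in the two forms have determinant $4(\alpha^2-H^2)$. The forms are therefore independent, and their common kernel is exactly the tangent space of the graph. That space contains no nonzero vector with $d\xi=d\eta=d\tau=0$. Hence $\det M\ne0$. $\square$

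\medskip\noindent
Proof of Lemma~\ref{LE:normal}. Part (a) follows by substitution, using
$$\xi\,da+\eta\,db=w\,d\alpha/\alpha-u\,d\vartheta,\qquad db=b\,d\alpha/\alpha+a\,d\vartheta.$$
For (b), use the coordinates $(h,\vartheta)$ where $U\neq0$. Then
\begin{align}
\varphi_1=\frac{d\vartheta}U+\frac{\sin\vartheta\,dh}{U(1-h^2)},\qquad \partial_hU=\frac1U,\qquad \partial_\vartheta\frac{\sin\vartheta}U=-\frac U4-\frac{1-h^2}{U^3}.
\label{EQ:phi}
\end{align}
These give $dh\wedge\varphi_1=dU\wedge d\vartheta=2\,d\varphi_2$ and $d\varphi_1=U\,dh\wedge d\vartheta/(4(1-h^2))$, as required.

For (c), the curve is $\sin^2\vartheta=1-(h-U^2/2)^2$, and the quartic in $U$ has distinct roots. On it, $\varphi_1=dU/\sin\vartheta$ and $\varphi_2=U^2\varphi_1/2$. A combination of these forms without periods is the differential of a function with at most simple poles at the two points at infinity. It is thus a multiple of $dU$. Under $\sin\vartheta\mapsto-\sin\vartheta$ the combination is odd while $dU$ is even, so the combination is zero.

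For (d), the first component of a solution satisfies $m(1-m)T''+(1-2m)T'-T/4=0$ in the variable $m=(1+h)/2$. This is Legendre's equation for $\mathbf K$, whose monodromy is classical.

For (e), differentiation in $z$ gives $\omega(\partial_z)=0$, so $\omega=f\,dk$. By (b), $d\omega=A\,dh\wedge\omega=0$, so $f$ does not depend on $z$. Along $z=0$, both $Z$ and $\varphi$ vanish. Hence $f=0$. $\square$

\medskip\noindent
Proof of Theorem~\ref{TH:law}. Eq.~(\ref{EQ:law}) is $\omega_{\rm I}=\omega_{\rm II}=0$ written along the history. By Lemma~\ref{LE:forms}, the optimal costate solves it. Near that solution the right-hand side is smooth in $(a,b)$ and linear in the integrable rates $(\dot\xi,\dot\eta,\dot\tau)$, which gives uniqueness.

Now take the extremal with $\alpha=1$ along which $z$ in Eq.~(\ref{EQ:Jacobi}) runs from $0$ to $-\mathbf K$. At its start, $(a,b)=(-1,0)$, $u=2k$, and $\tau=\mathbf K$, and the cost is $2\mathbf E-2(1-k^2)\mathbf K$. Eq.~(\ref{EQ:tie}) then gives the state in Eq.~(\ref{EQ:reference}). The heading increases strictly, by a total of $2\arcsin k<\pi$. So $\eta>0$ until impact, and Lemma~\ref{LE:analytic} applies. $\square$

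\section{Proofs for Lemmas in Section \ref{SE:no}}\label{AP:B}

Proof of Lemma~\ref{LE:MC}. (a) Consider $\Lambda=Y^{-1}(dY-B(g)Y)$ first in the K\"ahler differentials over $\C$. The identity $dB=B\wedge B$ gives $d\Lambda=-\Lambda\wedge\Lambda$, and the differential equation gives $\Lambda(\partial)=0$. By Cartan's formula, $\partial\Lambda=\iota_\partial d\Lambda+d(\Lambda(\partial))=0$. These identities pass to $\Omega_K$. In the case of (O3), write $\partial Y=NY$ with $dN=0$ in $\Omega_K$. Then $\partial(Y^{-1}dY)=-Y^{-1}N\,dY+Y^{-1}N\,dY=0$.

(b) The forms $\beta_j$ are horizontal, and they are independent over $\C$ by the minimality of $\fr g$. Suppose they were dependent over $\M$, and take a shortest relation with one coefficient equal to $1$. Differentiating it shows that all its coefficients are constant, a contradiction. So the products $\beta_j\wedge\beta_l$ with $j<l$ are independent as well. Reducing $\sum e_j\,d\beta_j=-\sum_{j<l}[e_j,e_l]\beta_j\wedge\beta_l$ modulo $\fr g$ gives $[e_j,e_l]\in\fr g$. $\square$

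\medskip\noindent
Proof of Lemma~\ref{LE:monodromy}. We use the Lefschetz principle in the following form. Take finitely many elements of $\M$, including the entries of $\hat Y$ and the coordinates on $\mathcal S$, and finitely many identities among them in $\Omega_E$. Their algebraic relations over $E$, the identities, and the Lie algebras involved are defined over a subfield $E_0\subset E$ that is finitely generated over $\mathbb Q$. Embed $E_0$ in $\C$. We obtain a smooth irreducible complex variety $X$ on which the chosen elements are regular functions, the identities hold, and transcendence degrees are preserved. We call $X$ a \emph{model over $E$}. Lie algebras are transported along the embedding, which does not affect inclusions, surjections, or brackets.

On $X$, the local solutions of
\begin{align}
dG=G\Theta
\label{EQ:G}
\end{align}
are $G=\Psi^{-1}\hat Y$, where $d\Psi=\hat B\Psi$. Since $\hat Y$ is single-valued, Eq.~(\ref{EQ:G}) has the same monodromy group as the pull-back of $\hat B$. Under a dominant morphism of smooth varieties, the image of the fundamental group has finite index. Also, by Eq.~(\ref{EQ:tie}), the costate is algebraic over $E(U,\cos\vartheta)$. Parts (d) and (c) of Lemma~\ref{LE:normal} therefore give two facts.
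\begin{itemize}
\item[(M1)] If $h$ is transcendental over $E$, the linear parts of the monodromy are Zariski dense in $SL_2(\C)$.
\item[(M2)] If $h$ is algebraic over $E$ and the costate is not, then $X$ dominates a curve $\mathcal S_h$, and the monodromy consists of translations that span $\C^2$.
\end{itemize}

Every element of $\fr a$ is nilpotent, or diagonalizable with eigenvalues $\lambda,-\lambda,0$. In both cases it spans the Lie algebra of an algebraic group. A Lie algebra generated by algebraic Lie algebras is algebraic \cite[\S7]{Borel}. So $\fr s$ is the Lie algebra of a connected algebraic group $S$. The solution of Eq.~(\ref{EQ:G}) that starts at the identity remains in $S$ along every path, so $S$ contains the monodromy.

The first claim now follows from (M1). For the second, apply (M2) with $E(h)$ in place of $E$, and note that an algebraic subgroup of $\C^2$ is a linear subspace. $\square$

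\medskip\noindent
Proof of Lemma~\ref{LE:dichotomy}. Suppose the costate has transcendence degree one over a differential field $K$. Let $\fr s$ be the Lie algebra of $\Theta$ from Lemma~\ref{LE:MC}(b). By Eq.~(\ref{EQ:span}), the two entries of $\Pi^{-1}\omega$ span a line over $\M$. By the independence in Lemma~\ref{LE:MC}(b), the translation parts of the elements of $\fr s$ span exactly a line in $\C^2$. In particular, $\fr s\not\supset\C^2$.

By Lemma~\ref{LE:monodromy}, the costate is algebraic over $K(h)$. Hence $h$ is transcendental over $K$, and $\fr s$ projects onto $\fr{sl}_2$. The subspace $\fr s\cap\C^2$ is then $\fr{sl}_2$-invariant, so it is zero. By Whitehead's lemma, $\fr s=\{(N,Nc)\mid N\in\fr{sl}_2\}$ for a fixed $c\in\C^2$. Its translation parts span $0$ or $\C^2$, a contradiction.

For the second claim, suppose the costate is algebraic over $\C(\xi,\eta,\tau)$. The functions $H,\alpha^2,\tau$ are functionally independent, because backward integration from $(a,b)=(H,\pm\sqrt{\alpha^2-H^2})$ recovers the state from them. So $u$ is algebraic over $\C(H,\alpha^2,\tau)$. Along almost every optimal trajectory, $u$ would be an algebraic function of $\tau$. But it extends to a nonconstant periodic function by Eq.~(\ref{EQ:Jacobi}), which is impossible. $\square$

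\medskip\noindent
Proof of Lemma~\ref{LE:one}. Break the formulas into single steps. This gives fields $K(\chi)=L_0\subset L_1\subset\dots\subset L_N$ with $L\subset L_N$, which need not be differential. To step $i$ we attach a Maurer--Cartan matrix $\Lambda_i$ in $\Omega_K$.
\begin{itemize}
\item For an algebraic step, $\Lambda_i=0$.
\item For a step (F2) or (O3), called a linear step, we adjoin the whole matrix $Y$ and take $\Lambda_i$ from Lemma~\ref{LE:MC}(a). It equals $Y^{-1}dY$ in $\Omega_{L_{i-1}}$.
\item For a step (F3), mark with a tilde the quantities in Eq.~(\ref{EQ:Jacobi}). Then $\tilde h,\tilde T\in L_{i-1}$. We insert beforehand a linear step that adjoins a fundamental matrix $\tilde\Pi$ at $\tilde h$. We take $\Lambda_i=\tilde\Theta$, defined as in Eq.~(\ref{EQ:Theta}).
\end{itemize}
Let $I_i\subset\Omega_K$ be the $\M$-span of the entries of $\Lambda_1,\dots,\Lambda_i$. These entries vanish in $\Omega_{L_i}$. By induction,
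\begin{align}
dL_i\subset\M\,d\chi+I_i.
\label{EQ:defect}
\end{align}
For a linear step this follows by solving for $dY$. For a Jacobi step, $\tilde\omega_1$ determines $\tilde\varphi_1$ modulo earlier differentials. This determines $d\tilde U$ and $d\tilde\vartheta$ by Lemma~\ref{LE:normal}(b), and $\tilde\omega_2$ then determines $d\tilde J$.

Let $\fr g$ be the Lie algebra of the block-diagonal matrix $\operatorname{diag}(\Theta,\Lambda_1,\dots,\Lambda_N)$. Denote its projections to the blocks by $\pi,\pi_1,\dots,\pi_N$. Since the costate is generic over $K$, Lemma~\ref{LE:monodromy} gives $\pi(\fr g)=\fr a$. Set
$$\fr n_0=\fr g,\qquad \fr n_i=\ker\pi_1\cap\dots\cap\ker\pi_i.$$
Each $\fr n_i$ is an ideal of $\fr g$, so $\pi(\fr n_i)$ is $0$, $\C^2$, or $\fr a$. Choose a basis of $\fr g$ that extends a basis of $\fr n_i$. Then $I_i$ is spanned by the forms $\beta_j$ with $e_j\notin\fr n_i$, and
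\begin{align}
\Theta\equiv\sum_{e_j\in\fr n_i}\pi(e_j)\beta_j\pmod{I_i},
\label{EQ:mod}
\end{align}
where the displayed forms $\beta_j$ are independent modulo $I_i$.

We claim that \emph{if the costate is algebraic over $L_i$, then $\pi(\fr n_i)=0$}. Indeed, by Eqs.~(\ref{EQ:span}) and (\ref{EQ:defect}), the entries of $\Pi^{-1}\omega$ then span at most a line modulo $I_i$. By Eq.~(\ref{EQ:mod}), the translation parts of $\pi(\fr n_i)$ span at most a line. Of the three ideals, only $0$ has this property.

Suppose now that the costate is algebraic over $L_N$. Let $i\geq1$ be the first index with $\pi(\fr n_i)=0$, and set $E=L_{i-1}$ and $\fr m=\pi_i(\fr n_{i-1})$. By the claim, the costate is not algebraic over $E$. On $\fr n_{i-1}$ we can factor $\pi=\rho\circ\pi_i$, where $\rho:\fr m\to\fr a$ is a homomorphism whose image contains $\C^2$. It satisfies
\begin{align}
\rho([\pi_i\gamma,m])=[\pi\gamma,\rho(m)]\qquad(\gamma\in\fr g,\ m\in\fr m).
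\label{EQ:equivariant}
\end{align}
Since $I_{i-1}$ vanishes in $\Omega_E$, we have
\begin{align}
\Lambda_i\in\fr m\otimes\Omega_E,\qquad \Theta=\rho(\Lambda_i)\quad\text{in }\Omega_E.
\label{EQ:factor}
\end{align}
Step $i$ is not algebraic, because $\fr m\ne0$. Two cases remain.

\emph{Linear step.} Pass to a model $X$ over $E$. Let $P$ be the connected Lie subgroup of the general linear group with Lie algebra $\fr m$, and write $P=\tilde P/\Gamma$ with $\tilde P$ simply connected. Then $\rho$ integrates to a homomorphism $\tilde P\to SL_2(\C)\ltimes\C^2$. For $\gamma\in\fr g$, conjugation by $\exp(t\pi_i\gamma)$ lifts to $\tilde P$ and fixes the discrete group $\Gamma$ pointwise. By Eq.~(\ref{EQ:equivariant}) and $\pi(\fr g)=\fr a$, the image of $\Gamma$ is central in $SL_2(\C)\ltimes\C^2$. This center is trivial, so the homomorphism descends to $P$.

Fix $x_0\in X$. Since $Y^{-1}dY$ takes values in $\fr m$, the function $Y(x_0)^{-1}Y$ maps $X$ smoothly into $P$. By Eq.~(\ref{EQ:factor}), its image under the homomorphism is a single-valued solution of Eq.~(\ref{EQ:G}). The monodromy is thus trivial, which contradicts (M1) or (M2).

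\emph{Jacobi step.} The linear block of $\tilde\Theta$ is one of the earlier matrices, so $\fr m\subset\C^2$. Hence $\rho$ is an isomorphism of $\C^2$ onto $\C^2$, and $\Theta^0=0$ in $\Omega_E$. By Lemma~\ref{LE:monodromy}, $h$ is algebraic over $E$. It follows that $d\Pi=0$ in $\Omega_E$, so $\Pi$ is algebraic over $E$ too. Eq.~(\ref{EQ:factor}) now reads $\Pi^{-1}\omega=\rho(\tilde\Pi^{-1}\tilde\omega)$. As $\tilde\omega_1=-\tilde\varphi_1$ in $\Omega_E$, we obtain
\begin{align}
-\tilde\varphi_1=d(\lambda_1T+\lambda_2J)-\lambda_1\varphi_1-\lambda_2\varphi_2,
\label{EQ:pole}
\end{align}
where $\lambda_1,\lambda_2$ are algebraic over $E$ and not both zero.

The costate gives a generic point of $\mathcal S_h$ over the algebraic closure of $E$. By Eq.~(\ref{EQ:tie}),
$$\lambda_1T+\lambda_2J=U(\lambda_1+\lambda_2h-\lambda_2y_1)/y_2.$$
Set $\varrho=r/\tau$, and choose points $x_\pm$ of $\mathcal S_h$ with $(\cos\vartheta,\sin\vartheta)=\pm(\xi,\eta)/r$. At these points,
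\begin{align}
y_1=\pm\varrho,\qquad y_2=0,\qquad U^2=2(h\mp\xi/r)\ne0,
\label{EQ:points}
\end{align}
where the inequality holds because $h$ is transcendental over $K$. The factor $\lambda_1+\lambda_2h\mp\lambda_2\varrho$ is nonzero for at least one sign, and $\varphi$ is regular at $x_\pm$. So the right side of Eq.~(\ref{EQ:pole}) has a pole on $\mathcal S_h$. It keeps a pole on any smooth projective variety that maps onto the completed curve. The left side is the pull-back of a holomorphic form on an elliptic curve, and has no pole there. This contradiction completes the proof. $\square$

\medskip\noindent
Proof of Lemma~\ref{LE:table}. Let $f(g)$ be the adjoined function. The derivations $c_1\partial_\xi+c_2\partial_\eta+c_3\partial_\tau$ with $c_j\in K$ that kill $g$ form a space of dimension at least two. Choose one of them, $\delta$, that is not a multiple of $\xi\partial_\xi+\eta\partial_\eta+\tau\partial_\tau$. Its kernel $R\subset\M$ contains every $f^{(j)}(g)$. It is therefore enough to derive a contradiction from the assumption that the costate is algebraic over the compositum $KR$.

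\emph{Step 1: $\delta h$ is algebraic over $K(h)$.} Choose $r_1,\dots,r_m\in R$, algebraically independent over $K$, such that the costate is algebraic over $K(r_1,\dots,r_m)$. In $\Omega_K$, write $\omega=\sum\gamma_j\,dr_j$. The vectors $\gamma_j$ are algebraic over $KR$, and they span $\M^2$ by Eq.~(\ref{EQ:span}). Since $\delta$ kills $\Pi^{-1}\omega$ and each $dr_j$, the vectors $\Pi^{-1}\gamma_j$ have entries in $R$. Hence $\Pi$ is algebraic over $KR$. After enlarging the list, we may assume that $\Pi$ is algebraic over $K(r_1,\dots,r_m)$. Then $\Theta^0=\sum N_j\,dr_j$, with $\delta N_j=0$.

Replace the $r_j$ by independent variables $\varepsilon_j$, and write $s=(\xi,\eta,\tau)$. Apply the implicit function theorem to a primitive element of $K(r_1,\dots,r_m,h,\Pi)$. This embeds that field, over $K$, in a field of meromorphic functions of $(s,\varepsilon)$ that are algebraic in $\varepsilon$. Derivations extend uniquely to algebraic extensions. So $d$ becomes the differential in $\varepsilon$, and $\delta$ acts on $s$ alone. Denote by $h_s$, $\Pi_s$, and $\Theta^0_s$ the resulting functions and forms in $\varepsilon$.

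If $s$ and $s'$ are nearby points of one integral curve of $\delta$, then $\Theta^0_s=\Theta^0_{s'}$. The matrix $F=\Pi_s\Pi_{s'}^{-1}$, which is algebraic in $\varepsilon$, therefore satisfies
$$dF=A(h_s)F\,dh_s-FA(h_{s'})\,dh_{s'}.$$
If $dh_s\wedge dh_{s'}\ne0$, there is an algebraic arc on which $h_{s'}$ is constant and $h_s$ is not. On this arc $F$ is an algebraic fundamental matrix of $d\Pi/dh=A\Pi$, contrary to Lemma~\ref{LE:normal}(d). Hence $dh_s\wedge dh_{s'}=0$. Differentiating in $s'$ at $s'=s$ gives $dh\wedge d(\delta h)=0$ over $K$. Since $h$ is transcendental over $K$, this proves Step 1.

\emph{Step 2: this is impossible.} Set $\kappa=\delta h$ and $\mu=\varphi_1(\delta)$. By Lemma~\ref{LE:forms}, the field $K(U,\cos\vartheta,\sin\vartheta)$ is closed under $\delta$. We may thus regard all quantities as rational functions on the curve $\mathcal S_h$ over the algebraic closure of $K(h)$. On this curve, $\kappa$, $\varrho$, and $\delta\varrho$ are constants. From $\omega(\delta)=0$ and Eq.~(\ref{EQ:phi}),
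\begin{align}
\delta\vartheta&=\mu U-\frac{\kappa\sin\vartheta}{1-h^2}, &
\delta U&=\mu\sin\vartheta-\frac{\kappa U(h+\cos\vartheta)}{2(1-h^2)},\nonumber\\
\delta T&=\mu+\frac{\kappa J}{2(1-h^2)}, &
\delta J&=\frac{\kappa T+U\delta\vartheta}2.
\label{EQ:delta}
\end{align}
Consider the points $x_\pm$ of Eq.~(\ref{EQ:points}), where $T=U/y_2$ has a pole and $J/T=h-y_1$ is finite. Near them, the two expressions for $y_2$ in Eq.~(\ref{EQ:tie}) give
$$\delta y_2=\mu y_1U+O(1)\qquad\text{and}\qquad \delta y_2=\mu\,o(1)+o(1).$$
So $\mu$ and $\delta y_2$ are finite at $x_\pm$. Since $y_1^2+y_2^2=\varrho^2$, the value of $\delta y_1$ there is $\pm\delta\varrho$. Computing the same value from $y_1=h-J/T$ and Eq.~(\ref{EQ:delta}) yields
$$\pm\,\delta\varrho=\frac{\kappa\,(1\mp2h\varrho+\varrho^2)}{2(1-h^2)}.$$
Adding the two equations gives $\kappa=0$, and then $\delta\varrho=0$.

With $\kappa=0$, Eq.~(\ref{EQ:delta}) gives $\delta y_1=\mu(\cos\vartheta-y_1)/T$ and $\delta y_2=\mu(\sin\vartheta-y_2)/T$. Consequently,
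$$0=\varrho\,\delta\varrho=\mu\,(\xi/\tau-\varrho^2)/T,$$
so $\mu=0$. Thus $\delta$ kills $\vartheta$, $y_1$, and $y_2$, and hence $\xi/\tau$ and $\eta/\tau$. It is then a multiple of $\xi\partial_\xi+\eta\partial_\eta+\tau\partial_\tau$, contrary to its choice. $\square$

\end{document}
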